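\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cP{{\mathcal P}}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\def\cZ{{\mathcal Z}}
\def\bbD{{\mathbb D}}
\def\R{{\mathbb R}}
\def\E{\mathop{\mathbb E}\nolimits}
\def\wh#1{\widehat{#1}}

\begin{document}

\title{Learning From Compressed Observations\\ Without a Source Coding Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner sees the inputs of an i.i.d.\ training sample, but receives the outputs through an encoder that sees the whole sample and may send $R$ bits per observation. Raginsky bounded the achievable excess risk in terms of a conditional distortion-rate function, using a universal source coding theorem. We give a short, self-contained proof of his bound that uses no information theory. The encoder names the empirically best hypothesis in an initial segment of a fixed list. The argument covers unbounded losses and uncountable hypothesis classes, needs fewer assumptions than the original, and shows that the excess risk vanishes however slowly the number of transmitted bits tends to infinity. Regression in Gaussian noise serves as an example.
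\end{abstract}

\section{Introduction and problem statement}
\label{sec:intro}

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent copies of a random pair $(X,Y)$ with values in $\cZ=\cX\times\cY$, whose distribution $P$ is an unknown member of a known family $\cP$. We wish to predict $Y$ from $X$ by a member of a class $\cF$ of hypotheses $f:\cX\to\cY$. Given a loss $\ell:\cY\times\cY\to[0,\infty)$, write
\[
L(f,P)=\E\ell(f(X),Y),\qquad L^*(\cF,P)=\inf_{f\in\cF}L(f,P)
\]
for the risk of $f$ and the optimal risk, and
\[
\wh L_n(f)=\frac1n\sum_{i=1}^n\ell(f(X_i),Y_i)
\]
for the empirical risk.

In the model of Raginsky \cite{Rag07}, the learner knows $X^n$ but gets only a finite description of $Y^n$. A \emph{scheme} consists, for each $n$, of an encoder, a decoder and a learner,
\begin{align*}
e_n&:\cX^n\times\cY^n\to\{1,\dots,M_n\},\\
d_n&:\cX^n\times\{1,\dots,M_n\}\to\cY^n,\\
\wh f_n&:\cX^n\times\cY^n\to\cF.
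\end{align*}
The learner is applied to $X^n$ and $\wh Y^n=d_n(X^n,e_n(X^n,Y^n))$, and we write $\wh f_n$ also for its output. The scheme has \emph{rate} $R>0$ if $M_n\le2^{nR}$ for all $n$. It has \emph{rate zero} if $\log M_n=o(n)$, as in \cite{Rag09}.

The main theorem of \cite{Rag07} says that, under the hypotheses recalled in Sec.~\ref{sec:assumptions}, for each $R\ge0$ some scheme of rate $R$ satisfies
\begin{equation}
\limsup_{n\to\infty}\E L(\wh f_n,P)\le L^*(\cF,P)+2\eta\big(\bbD_{Y|X}(R,\cP)\big)
\label{eq:target}
\end{equation}
for all $P\in\cP$. Here $\eta\ge0$ is a modulus of continuity for the loss, and $\bbD_{Y|X}(R,\cP)$ is the supremum over $P\in\cP$ of the conditional distortion-rate function
\[
\inf\{\E\ell(Y,\wh Y): I(Y;\wh Y|X)\le R\}.
\]
The endpoint $R=0$ needs the convention above. Read literally, the definition in \cite{Rag07} would allow only one message there, and (\ref{eq:target}) would then be false (see the Appendix).

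We prove (\ref{eq:target}) by showing that its last term can be dropped. The stronger statement is the easier one, because it does not ask us to reproduce $Y^n$. Sec.~\ref{sec:assumptions} isolates the two hypotheses we need, and Sec.~\ref{sec:results} contains the proof. Sec.~\ref{sec:regression} treats regression, and Sec.~\ref{sec:discussion} describes the limits of the method.

\subsection{Related work}

The proof in \cite{Rag07} compresses $Y^n$ with a code that works for all of $\cP$, runs empirical risk minimization (ERM) on the reproduction, and bounds the effect of the distortion. Its main ingredient is a universal coding lemma with side information, for whose proof the reader is referred to an extension of Dobrushin's random coding argument \cite{Dob70}. We use neither that lemma nor a substitute for it.

The closest work is Raginsky's sequel \cite[Theorem~3.1]{Rag09}. The insight that an encoder with the whole sample can do the statistical work itself, at zero rate and with no excess risk, is due to that paper. Its encoder rounds the empirical distribution to a finite net of $\cP$ in the distance $\sup_{f\in\cF}|L(f,P)-L(f,P')|$. It assumes a bounded loss, a countable class and an entropy bound for these nets. It does not cover the theorem of \cite{Rag07}, under whose hypotheses such nets need not exist (see the Appendix). Wei, Mary and Dupraz \cite{WMD24} obtain zero excess risk at every positive rate for polynomial regression in Gaussian noise, by a test channel and binning; their encoder does not see $X^n$. Sefidgaran, Zaidi and Krasnowski \cite{SZK24} study the transmission of an index into a random codebook of hypotheses, for bounded Lipschitz losses.

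Our tools are classical. ERM over growing subclasses is the method of sieves \cite{Gre81}. Domination by a countable mixture goes back to Halmos and Savage \cite{HalSav49}. Lemma~\ref{lm:list} uses the textbook construction of the essential infimum \cite{Nev75}, and Lemma~\ref{lm:mean} is a known property of Glivenko--Cantelli classes (cf.\ \cite{Tal87}, \cite[Sec.~2.4]{VaaWel96}). What we add is the observation that these tools give the whole theorem of \cite{Rag07}. We prove both lemmas in full.

\section{Assumptions}
\label{sec:assumptions}

As in \cite{Rag07}, $\cX\subseteq\R^d$ is measurable, $\cY$ is finite or is the real line, and the loss and the hypotheses are measurable. We make two assumptions.

\smallskip
\noindent(A1) \emph{Uniform law of large numbers.} For each $P\in\cP$, all risks $L(f,P)$ are finite and
\[
V_n:=\sup_{f\in\cF}\big|\wh L_n(f)-L(f,P)\big|\to0\qquad\text{a.s.}
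\]
This means convergence outside a null set; we do not need $V_n$ to be measurable.

\smallskip
\noindent(A2) \emph{Domination.} There is a probability measure $\mu$ on $\cZ$ such that $P\ll\mu$ for all $P\in\cP$.

\smallskip
Both hold under the hypotheses of \cite{Rag07}. The first is assumed there. The second follows from Dobrushin's entropy condition, also assumed there: the covering numbers $N(\epsilon,\cP)$ in variational distance satisfy $\log N(\epsilon,\cP)=o(2^{c/\epsilon})$ as $\epsilon\to0$, for all $c>0$. Indeed, these numbers are then finite, so $\cP$ contains a dense sequence $P_1,P_2,\dots$. Put $\mu=\sum_j2^{-j}P_j$. If $\mu(A)=0$, then every $P_j(A)$ is zero, and by density $P(A)=0$ for all $P\in\cP$.

The other hypotheses of \cite{Rag07} will not be used. They are that
\[
|\ell(f(x),u)-\ell(f(x),u')|\le\eta(\ell(u,u'))
\]
for a concave continuous $\eta:[0,\infty)\to[0,\infty)$; that $\ell$ is bounded or $\sup_{P}\E\ell(Y,y_0)^{1+\delta}<\infty$ for some $y_0$ and $\delta>0$; that $I(X;Y)$ and $\bbD_{Y|X}(R,\cP)$ are finite; and that the optimal risk is attained.

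\section{The results}
\label{sec:results}

Assume (A1) and (A2). We first find one list of hypotheses that serves every distribution in $\cP$.

\begin{lemma}\label{lm:list}
There are $g_1,g_2,\ldots\in\cF$ such that $\inf_kL(g_k,P)=L^*(\cF,P)$ for every $P\in\cP$.
\end{lemma}

\begin{IEEEproof}
Fix $n$, and consider
\[
\int_{\cZ^n}\arctan\Big(\inf_{g\in\cG}\wh L_n(g)\Big)\,d\mu^n
\]
as a function of the nonempty countable set $\cG\subseteq\cF$. Enlarging $\cG$ cannot increase it, so the union $\cG_n$ of a minimizing sequence of sets is a minimizer. Adjoining any one $f\in\cF$ to $\cG_n$ therefore leaves the integral unchanged, which forces
\begin{equation}
\inf_{g\in\cG_n}\wh L_n(g)\le\wh L_n(f)\qquad\mu^n\text{-a.e.}
\label{eq:essinf}
\end{equation}
Let $g_1,g_2,\dots$ enumerate $\bigcup_n\cG_n$, with repetitions allowed. Fix $P\in\cP$ and $f\in\cF$. Since $P^n\ll\mu^n$, (\ref{eq:essinf}) gives, almost surely for all $n$,
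\[
\inf_kL(g_k,P)\le\wh L_n(f)+V_n\le L(f,P)+2V_n.
\]
By (A1), $\inf_kL(g_k,P)\le L(f,P)$, and $f$ was arbitrary.
\end{IEEEproof}

Next we pass from almost sure convergence to convergence in mean. This takes an argument only when the loss is unbounded.

\begin{lemma}\label{lm:mean}
Fix $P\in\cP$ and let $U_n=\sup_k|\wh L_n(g_k)-L(g_k,P)|$. Then $\E U_n\to0$.
\end{lemma}

\begin{IEEEproof}
The variables $W_i=\sup_k|\ell(g_k(X_i),Y_i)-L(g_k,P)|$ are i.i.d., and $W_n\le nU_n+(n-1)U_{n-1}$ for $n\ge2$. Since $U_n\to0$ a.s., with probability one only finitely many of the independent events $\{W_n>n\}$ occur. By the second Borel--Cantelli lemma, $\sum_n\Pr(W_1>n)<\infty$, so $\E W_1<\infty$. The variables $n^{-1}\sum_{i\le n}W_i-U_n$ are nonnegative, and by the strong law they tend to $\E W_1$ a.s. Fatou's lemma gives $\E W_1\le\E W_1-\limsup_n\E U_n$.
\end{IEEEproof}

We can now prove the main result.

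\begin{theorem}\label{thm:main}
For any positive integers $M_n\to\infty$, there is a scheme with $M_n$ messages such that
\[
\lim_{n\to\infty}\E L(\wh f_n,P)=L^*(\cF,P)\qquad\text{for all }P\in\cP.
\]
\end{theorem}

\begin{IEEEproof}
The encoder sends the least index $J$ that minimizes $\wh L_n(g_k)$ over $k\le M_n$. The decoder outputs $\wh Y_i=g_J(X_i)$, $i\le n$. The learner returns the first $g_k$ with $g_k(X_i)=\wh Y_i$ for all $i\le n$ (or $g_1$, on inputs for which there is none). Any such $g_k$ has the same empirical risk as $g_J$, so $k<J$ is impossible and $\wh f_n=g_J$. All three maps are measurable.

Fix $P\in\cP$ and $k$. As soon as $M_n\ge k$,
\begin{equation}
L(g_J,P)\le\wh L_n(g_J)+U_n\le\wh L_n(g_k)+U_n.
\label{eq:erm}
\end{equation}
Taking expectations and using Lemma~\ref{lm:mean}, we get $\limsup_n\E L(\wh f_n,P)\le L(g_k,P)$. By Lemma~\ref{lm:list}, the infimum of the right side over $k$ is $L^*(\cF,P)$. Finally, $L(\wh f_n,P)\ge L^*(\cF,P)$ because $\wh f_n\in\cF$.
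\end{IEEEproof}

\begin{corollary}[main theorem of \cite{Rag07}]\label{cor:main}
Under the hypotheses of \cite{Rag07}, for every $R\ge0$ there is a scheme of rate $R$ that satisfies (\ref{eq:target}) for all $P\in\cP$.
\end{corollary}

\begin{IEEEproof}
We saw in Sec.~\ref{sec:assumptions} that (A1) and (A2) hold. Take $M_n=\lfloor2^{nR}\rfloor$ if $R>0$ and $M_n=n$ if $R=0$, and recall that $\eta\ge0$.
\end{IEEEproof}

\begin{remark}
If $\cF$ is countable and the loss is bounded, as in \cite{Rag09}, both lemmas are immediate: enumerate $\cF$, and use bounded convergence. The proof then reduces to the single line (\ref{eq:erm}), and (A2) is not needed. This gives \cite[Theorem~3.1]{Rag09} without nets, without estimating $P$, and without its entropy hypothesis.
\end{remark}

\begin{remark}
For losses that are the $r$th power of a metric, $r\ge1$, a second theorem of \cite{Rag07} bounds $\limsup_n\E[L(\wh f_n,P)^{1/r}]$, for the scheme used there, by $L^*(\cF,P)^{1/r}+2\bbD_{Y|X}(R,\cP)^{1/r}$. By Jensen's inequality, the scheme of Theorem~\ref{thm:main} meets this bound without the second term.
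\end{remark}

\section{Example: nonparametric regression}
\label{sec:regression}

Let $Q$ be the uniform distribution on a compact set $\cX\subset\R^d$ of positive volume, let $\cF$ consist of functions from $\cX$ to $[0,1]$, and let $\ell$ be the squared loss on $\cY=\R$. For $f\in\cF$, let $P_f$ be the law of $(X,f(X)+\xi)$, where $X\sim Q$ and $\xi\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$. Take $\cP=\{P_f:f\in\cF\}$. Assuming (A1) and a bound on the $L_2(Q)$ covering numbers of $\cF$, the paper \cite{Rag07} obtains
\[
\limsup_{n\to\infty}\E\big[L(\wh f_n,P_f)^{1/2}\big]\le\sigma(1+2^{1-R}).
\]
We can omit the covering condition and replace the right side by $\sigma$.

\begin{theorem}
If (A1) holds in this model, then for each $R\ge0$ some scheme of rate $R$ satisfies, for all $f\in\cF$,
\[
\E\|\wh f_n-f\|_{L_2(Q)}^2\to0,\qquad \E\big[L(\wh f_n,P_f)^{1/2}\big]\to\sigma.
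\]
\end{theorem}

\begin{IEEEproof}
The measure $Q\times\mathcal N(0,\sigma^2)$ dominates $\cP$, so Theorem~\ref{thm:main} applies, with $M_n$ as in Corollary~\ref{cor:main}. Since $L(g,P_f)=\sigma^2+\|g-f\|_{L_2(Q)}^2$, the optimal risk is $\sigma^2$, and the first limit follows. The second follows from $\sigma\le\E[L(\wh f_n,P_f)^{1/2}]\le(\E L(\wh f_n,P_f))^{1/2}$.
\end{IEEEproof}

\section{Discussion and future work}
\label{sec:discussion}

The distortion-rate term in (\ref{eq:target}) comes from the decision to reproduce the training outputs, and the rate constraint does not force it. That decision has benefits that lie outside the statement of the theorem: the code of \cite{Rag07} does not depend on $\cF$, and its output approximates $Y^n$. Our encoder must know $\cF$, and our decoder outputs fitted values.

Assumption (A2) cannot simply be deleted. Take $\cX=\{0\}$, $\cY=\R$, the zero-one loss, all constant hypotheses, and all point masses. Then (A1) holds and the optimal risk is always zero. But a scheme can output only countably many constants in total, so under some point mass its risk is $1$ for every $n$.

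Two questions lie beyond this argument. Lemma~\ref{lm:list} is not constructive and gives no speed of convergence; that would require knowing how early in the list a good hypothesis occurs. Also, the encoder uses $X^n$ to compute empirical risks. It would be interesting to have an equally short treatment of encoders that see only $Y^n$, as in \cite{WMD24} and the second model of \cite{Rag09}.

\appendix

We justify two claims made in Sec.~\ref{sec:intro}. Neither is used in the proofs above.

\emph{One message is not enough at $R=0$.} Let $\cX=\{0\}$ and $\cY=\{0,1\}$, with the zero-one loss and the two constant hypotheses. Let $\cP$ consist of the two laws with $\Pr(Y=1)=0.1$ and $\Pr(Y=1)=0.9$. All hypotheses of \cite{Rag07} hold, with $\eta(t)=t$. Both optimal risks and $\bbD_{Y|X}(0,\cP)$ equal $0.1$, so the right side of (\ref{eq:target}) is $0.3$. If $M_n=1$, then $\wh f_n$ does not depend on the data, and its risks under the two laws sum to $1$. For one of the laws, the left side of (\ref{eq:target}) is then at least $0.5$.

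\emph{The nets of \cite{Rag09} need not exist.} Let $\cX=\cY=\R$, $\ell(y,u)=|y-u|$ and $\cF=\{x\mapsto0,\ x\mapsto x\}$. Let $\cP=\{P_j:j\ge1\}$, where under $P_j$ we have $Y=0$, and $X$ equals $j^2$ with probability $1/j$ and $0$ otherwise. The variational distance between $P_i$ and $P_j$ is at most $2/\min(i,j)$, so $N(\epsilon,\cP)\le\lceil2/\epsilon\rceil$ and Dobrushin's condition holds. The other hypotheses of \cite{Rag07} hold because $\cF$ is finite, its risks are finite, $\ell$ is a metric and $Y$ is constant. However, $\sup_{f\in\cF}|L(f,P_i)-L(f,P_j)|=|i-j|$, so in this distance $\cP$ has no finite net of any radius.

\end{document}
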